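# How Many Class Scores Must a Convex Loss Couple in Linear Multi-Positive and Unlabeled Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-positive and unlabeled (MPU) learning, one of $k$ classes is never labeled. Xu et al. proposed to train a simplex-coded linear model with different convex losses on labeled and unlabeled data, each assembled from pairwise comparisons of class scores. We determine how far this design can be improved, assuming known class priors, Frobenius regularization, and an objective fixed before the distribution is chosen. For every $k\ge3$ and every choice of convex pairwise losses, there is a linearly separable distribution, with inverse-polynomial margin for uniform priors, on which the population minimizer misclassifies 99% of some class. We then let each term of the unlabeled loss involve $s$ scores. For uniform priors and margin $\gamma\le(100k)^{-3}$, the least $s$ that brings the worst-case population error below $1/(2k)$ is $\Theta(\min\{k,\sqrt{k\ln(1/\gamma)}\})$. If each term must itself be convex, all $k$ scores are needed. With full supervision, two scores per term always suffice.

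## 1 Introduction

A supervised learner sees labeled examples of every class. In positive and unlabeled (PU) learning, the negative class appears only inside an unlabeled mixture. Often there are several positive classes. An access-control system, for instance, stores labeled images of each enrolled user, while strangers occur only in unlabeled footage. This is the MPU problem of [Xu *et al.*, 2017].

Several objectives have been designed for such data. [du Plessis *et al.*, 2014] observed that using one convex loss on both samples biases a binary PU classifier, and [du Plessis *et al.*, 2015] removed the bias with two different convex losses. [Xu *et al.*, 2017] carried this idea to $k$ classes, using sums of pairwise hinge losses and a simplex code. [Zhang *et al.*, 2020] gave a convex one-versus-rest objective, proved it consistent over all measurable functions, and bounded its surrogate estimation error for kernel models. [Zhang *et al.*, 2025] bounded the estimation error of a cost-sensitive unbiased estimator.

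These guarantees do not say whether the learned *linear* classifier is accurate, even on separable data. [Long and Servedio, 2013] showed that this requirement differs from consistency over all functions. With full supervision, the pairwise hinge loss of [Weston and Watkins, 1999] meets it. Such losses are attractive because a stochastic gradient step needs only two class scores. It is therefore natural to look for a pairwise convex MPU objective with the same property.

We show that none exists for $k\ge3$ in the simplex-coded, Frobenius-regularized model, and we find how many scores must interact. Our lower bound applies to the misclassification rate of the population minimizer of any fixed objective. It allows arbitrary convex labeled losses, and it assumes neither smoothness, unbiasedness nor symmetry. For uniform priors, we construct a loss that matches the resulting margin threshold up to a polynomial in $k$. To our knowledge, no bound of this kind was known for MPU learning.

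Two earlier lines of work are closest to the proof. [Long and Servedio, 2010] defeated convex potentials under binary label noise by letting well-classified points pull the minimizer in a harmful direction, and we use the same effect. [Matoba *et al.*, 2022] approximated a maximum by maxima of subsets, and [Lin *et al.*, 2025] proved that estimators of the softmax from sampled classes are biased. Those two results concern a prescribed function, whereas here the losses are free and only the classifier matters. We reduce this design problem to approximating OR by polynomials, whose degree is known from [Nisan and Szegedy, 1994; Buhrman *et al.*, 1999].

## 2 Problem Formulation

Classes $1,\dots,k-1$ are positive and class $k$ is negative. A distribution $P$ consists of known priors $\pi_y>0$ and class-conditional laws $P_y$ on $\mathbb R^d$. Unlabeled data follow $P_X=\sum_y\pi_yP_y$. We write $\pi_{\min}=\min_y\pi_y$.

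For a score vector $F\in\mathbb R^k$, define

$$m_y(F)=F_y-\max_{j\ne y}F_j,\qquad \|F\|_\circ=\max_jF_j-\min_jF_j .$$

Note that $|m_y(F)-m_y(F')|\le\|F-F'\|_\circ$. We call $P$ **$\gamma$-separable** if $\|x\|_2\le1$ almost surely and some $W^*\in\mathbb R^{k\times d}$, with rows of norm at most 1, satisfies $m_y(W^*x)\ge\gamma$ for every $y$ and $P_y$-almost every $x$.

### 2.1 Convex MPU Objectives

Let $V\subset\mathbb R^k$ be the subspace of vectors whose coordinates sum to zero. The model is $F=Wx$ with $W:\mathbb R^d\to V$ linear. Up to a constant factor in the norm, this is the simplex-coded model of [Xu *et al.*, 2017]. The prediction is the first index with the largest score, and $R(W)$ denotes the misclassification rate.

A **convex MPU objective** consists of a number $\lambda>0$ and convex functions $\ell_1,\dots,\ell_{k-1},\ell_u:\mathbb R^k\to\mathbb R$ that are unchanged when a constant is added to all scores. Its value is

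$$J_P(W)=\frac\lambda2\|W\|_F^2+\sum_{i<k}\pi_iE_{P_i}\ell_i(Wx)+E_{P_X}\ell_u(Wx). \tag{1}$$

The losses and $\lambda$ may depend on $k$, the priors and the margin. The unique minimizer is denoted by $W_P$. Setting $\ell_k=0$ and $L_y=\ell_y+\ell_u$, we have

$$J_P(W)=\frac\lambda2\|W\|_F^2+\sum_{y=1}^k\pi_yE_{P_y}L_y(Wx). \tag{2}$$

The objective is **symmetric** if $\ell_u(\phi F)=\ell_u(F)$ and $\ell_{\phi(i)}(\phi F)=\ell_i(F)$ for every permutation $\phi$ of the positive classes.

### 2.2 Order of the Unlabeled Loss

The objective has **order $s$** if

$$\ell_u(F)=\sum_{|I|\le s}\psi_I(F_I)\qquad\text{for all }F\in\mathbb R^k, \tag{3}$$

where $I\subseteq\{1,\dots,k\}$, $F_I=(F_i)_{i\in I}$, and the functions $\psi_I$ are arbitrary. Sampling one term then estimates $\ell_u$ without bias from $s$ scores. The objective is **termwise convex** of order $s$ if every $\psi_I$ can be chosen convex. Neither definition restricts the labeled losses.

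### 2.3 Loss Function Construction

For $0\le s<k$, put

$$\Lambda_{k,s}=\Big(\prod_{i=0}^s\frac{k+i+1}{k-i}\Big)^{1/2}=\frac{\sqrt{(k+s+1)!\,(k-s-1)!}}{k!},$$

and let $\Lambda_{k,k}=\infty$. For $s<k$ we have $\Lambda_{k,s}\le\binom{2k}{k}^{1/2}\le2^k$. Applying $\frac{2(a-b)}{a+b}\le\ln\frac ab\le\frac{a-b}b$ to each factor also gives

$$\frac{(s+1)^2}{2k+1}\le\ln\Lambda_{k,s}\le\frac{(s+1)^2}{2(k-s)}. \tag{4}$$

This quantity arises from a classical extremal problem.

**Lemma 1.** *Let $0\le s<k$. Among polynomials $p$ of degree at most $s$ with $p(0)=1$, the minimum of $\sum_{t=1}^kp(t)^2$ is $1/(\Lambda_{k,s}^2-1)$.*

For $2\le s<k$, let $p$ be the minimizer for the parameters $(k-2,s-2)$. Put $\zeta=(\Lambda_{k-2,s-2}^2-1)^{-1/2}$ and $q=(p+\zeta)/(1+\zeta)$. Write $F_{(1)}\ge\dots\ge F_{(k)}$ for the sorted scores and $\bar F$ for their mean. Define

$$H_t(F)=\sum_{r\le t}F_{(r)}-t\bar F,\qquad \Psi(F)=\bar F+\sum_{t=1}^{k-1}q(t-1)H_t(F).$$

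For $s=k$, let $\Psi(F)=\max_jF_j$. With $Z$ uniform on $\{-1,1\}^k$, our losses are

$$\ell_i(F)=F_k-F_i,\qquad \ell_u(F)=E\,\Psi(F+Z)-F_k. \tag{5}$$

The linear labeled loss follows [du Plessis *et al.*, 2015; Zhang *et al.*, 2020]. Perturbing the maximum follows [Berthet *et al.*, 2020].

## 3 Theoretical Analysis

We state the lower bound first, then the matching guarantee. All proofs are in Appendices A–D.

**Theorem 1.** *Let $k\ge3$, $1\le s<k$ and $0<\rho<1$. Fix any priors and any convex MPU objective of order $s$. Put $\Gamma=\sqrt k\,\Lambda_{k,s}$, or $\Gamma=k/(k-s)$ if the objective is termwise convex of order $s$. Let*

$$\gamma=\frac{(1-\rho)^2}{2600\,k^{3/2}}\min\Big\{1,\ \frac{\pi_{\min}}{\rho\,\pi_k\,\Gamma}\Big\}.$$

*Then there is a $\gamma$-separable distribution $P$ on $\mathbb R^k$, with these priors, such that $W_P$ misclassifies at least a fraction $\rho$ of some class.*

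*If the objective is symmetric and the positive priors are equal, $P$ can be chosen so that $R(W_P)\ge\rho\min\{\pi_k,1-\pi_k\}$.*

The reason is as follows. To detect negative points, the slope of $\ell_u$ must change at the boundary of the negative region. A loss of low order cannot confine this change to the decision boundaries, so some of it also occurs deep inside a class region. A convex labeled loss cannot cancel it, and correctly classified points can then pull the minimizer away from the truth. The next lemma makes the middle step precise.

**Lemma 2.** *Let $\ell_u$ and $\Gamma$ be as in Theorem 1. Fix $F,a,b\in\mathbb R^k$ and $\tau>0$, and let $\ell_u'$ be the right derivative in direction $b$. For $S\subseteq\{1,\dots,k\}$, put*

$$F^S=F+\sum_{i\in S}a_ie_i,\qquad \Delta(S)=\ell_u'(F^S+\tau b)-\ell_u'(F^S)\ge0 .$$

*Then $\Delta(\emptyset)\le\Gamma\max_{S\ne\emptyset}\Delta(S)$.*

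For the upper bound we also consider finite data. Let $\widehat W$ minimize (1) with the expectations replaced by averages over independent samples of sizes $n_1,\dots,n_{k-1},n_u$. Put $\sigma^2=\sum_{i<k}\pi_i^2/n_i+1/n_u$.

**Theorem 2.** *For $2\le s\le k$, the losses (5) define a symmetric convex MPU objective of order $s$. For every $\gamma$-separable $P$ and every $\lambda>0$,*

$$R(W_P)\le\frac{22k^2}{\gamma\Lambda_{k,s}}+\frac{4\lambda k}{\gamma^2}. \tag{6}$$

*With $\lambda=\gamma\sigma\sqrt{3/k}$,*

$$E\,R(\widehat W)\le\frac{22k^2}{\gamma\Lambda_{k,s}}+\frac{14\,\sigma\sqrt k}{\gamma}. \tag{7}$$

To compare the two theorems, take uniform priors and define

$$\mathcal E(k,s,\gamma)=\inf_{\text{objectives of order }s}\ \ \sup_{\gamma\text{-separable }P}R(W_P),$$

where the supremum ranges over all dimensions. Discarding the unlabeled data already achieves worst-case error $1/k$ (Section 4.2). Let $s^*(k,\gamma)$ be the least $s\ge2$ with $\mathcal E(k,s,\gamma)<1/(2k)$.

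**Theorem 3.** *Let $k\ge3$ and $\gamma\le(100k)^{-3}$. For $2\le s<k$,*

$$\min\Big\{\frac1{2k},\ \frac1{10400\,k^3\gamma\Lambda_{k,s}}\Big\}\le\mathcal E(k,s,\gamma)\le\min\Big\{\frac1k,\ \frac{22k^2}{\gamma\Lambda_{k,s}}\Big\}. \tag{8}$$

*Consequently:*

1. *$s^*(k,\gamma)=\Theta\big(\min\{k,\sqrt{k\ln(1/\gamma)}\}\big)$, with absolute constants.*
2. *If $k\to\infty$ with $\ln k=o(\ln(1/\gamma))$ and $\ln(1/\gamma)=o(k)$, then $s^*=(1+o(1))\sqrt{2k\ln(1/\gamma)}$.*
3. *If also $\gamma\le2^{-k}/(10400k^2)$, then $s^*=k$.*
4. *Among termwise convex objectives, the least order with worst-case error below $1/(2k)$ is $k$.*

## 4 Examples

### 4.1 Pairwise Losses

Consider Eq. (14) of [Xu *et al.*, 2017] with every imputed label set to the negative class. Up to a common factor, its losses are

$$\ell_i=[F_k-F_i]_+,\qquad \ell_u=\sum_{j<k}[1+F_j-F_k]_+ .$$

This objective is symmetric and termwise convex of order 2, so $\Gamma\le3$ for all $k\ge3$. The same is true of every other symmetric objective whose unlabeled loss is a sum of convex pairwise terms.

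For any such objective, take $\pi_k=1/2$ and equal positive priors. Theorem 1 gives a distribution with margin $\Omega(k^{-5/2})$ on which the population error is at least $0.49$, although a linear classifier makes no errors.

Xu et al. go on to optimize the imputed labels, which makes their final problem non-convex. Theorem 1 does not cover that problem. It shows that no redesign of the pairwise losses yields a convex objective that is accurate on all separable distributions.

### 4.2 Role of the Assumptions

Let $L_y^{\rm WW}(F)=\sum_{j\ne y}[1+F_j-F_y]_+$ be the Weston–Watkins loss. It dominates the zero-one loss and vanishes at the centered version of $W^*/\gamma$, whose squared norm is at most $k/\gamma^2$. This yields three comparisons.

- **Full supervision.** The regularized minimizer of $L^{\rm WW}$ has error at most $\lambda k/(2\gamma^2)$.
- **Non-convex labeled losses.** Taking $\ell_u=L_k^{\rm WW}$ and $\ell_i=L_i^{\rm WW}-L_k^{\rm WW}$ gives the same population objective from MPU data, still with order 2.
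- **No unlabeled data.** Taking $\ell_u=0$ and $\ell_i=L_i^{\rm WW}$ gives error at most $\pi_k+\lambda k/(2\gamma^2)$.

Finally, Theorem 2 with $s=k$ succeeds at every margin, which includes pairwise losses when $k=2$. The obstruction thus needs a missing class, convex labeled losses and order below $k$ together.

## 5 Conclusion

For simplex-coded linear models with $k\ge3$, no fixed convex pairwise MPU objective is accurate on all separable distributions. With uniform priors and margin $\gamma\le(100k)^{-3}$, the necessary order is $\Theta(\min\{k,\sqrt{k\ln(1/\gamma)}\})$, and it is $k$ if each term is convex. The lower bound concerns population minimizers with Frobenius regularization. It does not cover objectives tuned on the data, or losses that depend on a common shift of the scores, such as unconstrained one-versus-rest.

## A Proof of Lemmas 1 and 2

**Lemma 1.** For $0\le n<k$, let $t_n(x)$ be $n!$ times the $n$-th forward difference of $\binom xn\binom{x-k}n$. These discrete Chebyshev polynomials have degree $n$ and are orthogonal on $\{0,\dots,k-1\}$, with squared norms $k\prod_{i=1}^n(k^2-i^2)/(2n+1)$ [Szegő, 1975, §2.8].

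Since $\binom xn$ vanishes at $0,\dots,n-1$, we have $|t_n(-1)|=\prod_{i=1}^n(k+i)$. The squared value at $-1$ of the $n$-th orthonormal polynomial is therefore

$$\frac{2n+1}k\prod_{i=1}^n\frac{k+i}{k-i}=\Lambda_{k,n}^2-\Lambda_{k,n-1}^2,\qquad \Lambda_{k,-1}:=1.$$

Expand $x\mapsto p(x+1)$ in this basis. Cauchy–Schwarz gives $p(0)^2\le(\Lambda_{k,s}^2-1)\sum_{t=1}^kp(t)^2$, and equality is attained. ∎

**Lemma 2.** For each $\theta$, Eq. (3) shows that $S\mapsto\ell_u(F^S+\theta b)$ is a polynomial of degree at most $s$ in the indicator vector of $S$. Such polynomials form a finite-dimensional space, which is closed under limits. Hence $\Delta$ also has degree at most $s$.

Averaging a monomial of degree $r$ over all sets of size $t$ gives $\binom tr/\binom kr$. So the average of $\Delta$ over these sets is a polynomial $p(t)$ of degree at most $s$. This is the symmetrization of [Minsky and Papert, 1969]. Lemma 1 now gives

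$$\Delta(\emptyset)=p(0)\le\sqrt k\,\Lambda_{k,s}\max_{S\neq\emptyset}\Delta(S).$$

In the termwise convex case, $\Delta(S)=\sum_I\Delta_I(S\cap I)$ with every $\Delta_I\ge0$. Thus

$$\sum_{i=1}^k\Delta(\{i\})\ge\sum_I(k-|I|)\Delta_I(\emptyset)\ge(k-s)\Delta(\emptyset).\qquad∎$$

## B Proof of Theorem 1

A vector of $\mathbb R^k$ used as an element of $V$ stands for its orthogonal projection. This does not affect margins, losses or $\|\cdot\|_\circ$. We first show that a linear map that preserves all clear winners is close to a multiple of the identity.

**Lemma 3.** *Let $k\ge3$, $0<\eta\le1$, and let $A:V\to V$ be linear. Suppose $m_y(Au)\ge0$ whenever $\|u\|_\circ\le3$ and $m_y(u)\ge\eta$. Then some $c\ge0$ satisfies $\|Au-cu\|_\circ\le13\eta c\|u\|_\circ$ for all $u$.*

*Proof.* For $i\ne j$, let $\varphi_{ij}(u)=(Au)_i-(Au)_j$. The numbers $\varphi_{ij}(e_i)$ and $-\varphi_{ij}(e_j)$ are nonnegative. Let $c_{ij}=c_{ji}$ be the larger one.

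Suppose $\|w\|_\circ\le2$ and $w_i=w_j=\max_lw_l$. Applying the hypothesis to $w+\eta e_i$ and $w+\eta e_j$ gives $|\varphi_{ij}(w)|\le\eta c_{ij}$. The choice $w=e_i+e_j$ then gives $|\varphi_{ij}(e_i)-c_{ij}|\le\eta c_{ij}$.

Any $u$ with $\|u\|_\circ\le1$ can be written as $(u_i-u_j)e_i+w-(e_i+e_j)$, with $w$ of the kind just considered. Hence

$$|\varphi_{ij}(u)-c_{ij}(u_i-u_j)|\le3\eta c_{ij}.$$

Let $c=\max c_{ij}$. For distinct $i,j,l$, the identity $\varphi_{ij}(e_i)=\varphi_{il}(e_i)+\varphi_{lj}(e_i)$ yields $|c_{ij}-c_{il}|\le5\eta c$. Any two pairs are joined by at most two such steps, so $c-c_{ij}\le10\eta c$. Adding the two errors and using homogeneity proves the lemma. ∎

**Step 1: the support.** Put

$$\delta=1-\rho,\quad \alpha=\frac\delta4,\quad \tau=\frac\delta{32k},\quad \eta=\frac{\delta^2}{1040k}\min\Big\{1,\frac{\pi_{\min}}{\rho\pi_k\Gamma}\Big\},\quad \varepsilon=13\eta .$$

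Then $\varepsilon\le\alpha/10$, $\eta\le\tau/16$ and $28\eta\le1/(4k)$.

Identify $\mathbb R^k$ isometrically with $V\times\mathbb R$, and let the pair $(u,\xi)$ denote the point $x=(u,\xi)/\sqrt{3k}$. Class $y$ will be supported on the compact set

$$K_y=\{(u,\xi):\ \|u\|_\circ\le3,\ |\xi|\le1,\ m_y(u+\xi e_k)\ge\eta\}.$$

On this set $\|u\|_2^2\le9k/4$, so $\|x\|_2\le1$. The map $W^*x=(u+\xi e_k)/\sqrt{6k}$ has rows of norm at most 1 and margin at least $\eta/\sqrt{6k}\ge\gamma$. Every distribution with these supports is therefore $\gamma$-separable.

Next define compact sets of *probes* $T_y\subseteq K_y$. Each $T_y$ contains all points $(u,0)\in K_y$. In addition, for each $j<k$, we put $(e_j,\alpha)$ in $T_j$ and $(\eta e_j,2\eta)$ in $T_k$.

**Step 2: the distribution.** Write any model as $Wx=Au+\xi b$, with $A:V\to V$ and $b\in V$. Let $W^0x=Au$ be the same model with the last feature removed, and put

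$$D_y(u,\xi)=L_y(Au+\xi b)-L_y(Au).$$

Let $\mathcal M$ be the set of tuples $(Q_y,N_y)_{y\le k}$ of probability measures, with $Q_y$ on $T_y$ and $N_y$ on $K_y$. It is convex, and it is compact and metrizable under weak convergence. Each tuple defines a distribution by $P_y=\rho Q_y+\delta N_y$.

The minimizer $W_P$ depends continuously on the tuple. Indeed, along a convergent sequence of tuples, the $\lambda$-strongly convex objectives converge pointwise, hence locally uniformly, and so their minimizers converge.

Call $(Q_y',N_y')_{y\le k}$ a *response* to a tuple if, at $W=W_P$, each $Q_y'$ is supported on the minimizers of $m_y(Wx)$ over $T_y$, and each $N_y'$ is supported on the maximizers of $D_y$ over $K_y$. The sets of responses are nonempty and convex, and their graph is closed by continuity.

A correspondence with these properties, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point [Glicksberg, 1952]. Let $P$ come from a fixed point, and let $W=W_P$.

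In the symmetric case, we apply the same theorem to the tuples invariant under permutations of the positive classes, which act on the labels and on $u$. For such a tuple, uniqueness makes $W_P$ equivariant. Averaging a response over the permutations then gives an invariant response. So we may take $P$ invariant and $W$ equivariant.

**Step 3: the two bad outcomes.** Suppose some probe in $T_y$ has $m_y(Wx)<0$. Then $Q_y$ is supported on misclassified points, so at least a fraction $\rho$ of class $y$ is misclassified. In the symmetric case, if $y$ is positive, the same holds for every positive class. Both conclusions of the theorem follow.

If $W=0$, the whole negative class is misclassified, and both conclusions follow again.

It remains to rule out the case in which $W\ne0$ and all probes have nonnegative margin. Assume this case from now on.

**Step 4: the shape of $W$.** The probes with $\xi=0$ let us apply Lemma 3, so $\|Au-cu\|_\circ\le\varepsilon c\|u\|_\circ$ for some $c\ge0$. If $c=0$, then $A=0$, and the remaining probes give $b_j\ge b_k\ge b_j$ for all $j<k$. This would force $W=0$. Hence $c>0$, the map $A$ is invertible, and

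$$\|cA^{-1}g-g\|_\circ\le2\varepsilon\|g\|_\circ\qquad\text{for all }g\in V. \tag{9}$$

Put $v=A^{-1}b$, so that $Wx=A(u+\xi v)$. Note that $m_y(Aw)\ge0$ implies $m_y(w)\ge-\varepsilon\|w\|_\circ$. Applying this to the probes $(\eta e_j,2\eta)$ and $(e_j,\alpha)$ gives, for every $j<k$,

$$\frac{1-\varepsilon}2-\varepsilon\|v\|_\circ\le v_k-v_j\le\frac{1+\varepsilon}\alpha+\varepsilon\|v\|_\circ .$$

It follows that $\|v\|_\circ\le(1+\varepsilon)/\alpha+2\varepsilon\|v\|_\circ$. Since $\varepsilon\le\alpha/10$, we obtain

$$\|v\|_\circ\le\frac2\alpha,\qquad \tau\|v\|_\circ\le\frac1{4k},\qquad m_k(v)\ge\frac14. \tag{10}$$

In particular, $b\ne0$.

**Step 5: slopes at interior points.** Let $M_y=\max_{K_y}D_y\ge0$ and $M=\max_yM_y$. A prime denotes the right derivative in direction $b$. Convexity gives, for $\xi$ of either sign,

$$D_y(u,\xi)\ge\xi L_y'(Au). \tag{11}$$

If $\|u\|_\circ\le3$, $0<t\le1$ and $m_y(u)\ge t+\eta$, then both points $(u,\pm t)$ lie in $K_y$. Therefore

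$$|L_y'(Au)|\le M_y/t. \tag{12}$$

For $j<k$, take $u=e_j$ and $t=1/2$. Eqs. (11) and (12) give

$$D_j(e_j,\alpha)\ge-2\alpha M_j=-\delta M_j/2. \tag{13}$$

**Step 6: slopes at the negative probes.** Fix $j<k$. For $S\subseteq\{1,\dots,k\}$, let

$$g_S=\sum_{i\in S}\frac ik\,e_i,\qquad u^S=\eta e_j+cA^{-1}g_S,\qquad \Delta(S)=\ell_u'(Au^S+\tau b)-\ell_u'(Au^S).$$

Let $S\neq\emptyset$ and $y=\max S$. Then $\|g_S\|_\circ\le1$ and $m_y(g_S)\ge1/k$. By (9) and (10), both $u^S$ and $u^S+\tau v$ lie within $27\eta+1/(4k)$ of $g_S$. Hence (12) applies to both points with $t=1/(2k)$. Because $\ell_y$ is convex,

$$\Delta(S)\le L_y'(Au^S+\tau b)-L_y'(Au^S)\le4kM .$$

Up to a common shift of the scores, $Au^S=Au^\emptyset+cg_S$. Lemma 2 therefore gives $\Delta(\emptyset)\le4k\Gamma M$.

By (10), we also have $m_k(u^\emptyset+\tau v)\ge\tau/4-\eta\ge\tau/8+\eta$. Since $L_k=\ell_u$, Eq. (12) gives $\ell_u'(Au^\emptyset+\tau b)\ge-8M/\tau=-256kM/\delta$. Subtracting $\Delta(\emptyset)$ and using $\Gamma\ge1$, we get $\ell_u'(Au^\emptyset)\ge-260k\Gamma M/\delta$. By (11),

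$$D_k(\eta e_j,2\eta)\ge-520\,\eta k\Gamma M/\delta. \tag{14}$$

**Step 7: the contradiction.** Since $b\ne0$, we have $\|W\|_F>\|W^0\|_F$. The fixed point satisfies $E_{N_y}D_y=M_y$, and $D_y$ vanishes on probes with $\xi=0$. Combining (2), (13) and (14),

$$\begin{aligned}
J_P(W)-J_P(W^0)&>\sum_y\pi_y\big(\rho E_{Q_y}D_y+\delta M_y\big)\\
&\ge\frac\delta2\sum_y\pi_yM_y-\frac{520\rho\pi_k\eta k\Gamma}\delta M\\
&\ge\Big(\frac{\delta\pi_{\min}}2-\frac{520\rho\pi_k\eta k\Gamma}\delta\Big)M\ \ge\ 0 .
\end{aligned}$$

This contradicts the optimality of $W$. ∎

**Remark.** Suppose (3) holds only for $F\in V$, as for one-versus-rest losses applied to simplex-coded scores. Theorem 1 then still holds for $s<\lfloor k/2\rfloor$, with $\Gamma=\sqrt k\,\Lambda_{\lfloor k/2\rfloor,s}$. In Step 6, use $g_S=\sum_{i\in S}\frac ik(e_i-e_{k+1-i})$ for $S\subseteq\{1,\dots,\lfloor k/2\rfloor\}$. These vectors lie in $V$ and obey the same norm and margin bounds. Each of their coordinates depends on at most one indicator variable, so the proof of Lemma 2 applies with $\lfloor k/2\rfloor$ variables.

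## C Proof of Theorem 2

Write $\Lambda=\Lambda_{k,s}$ and $\omega=4k^2/(3\Lambda)$. We first show that $\Psi$ is convex, is a sum of functions of at most $s$ scores, and satisfies

$$0\le\Psi(F)-\max_jF_j\le\omega\|F\|_\circ. \tag{15}$$

This is immediate for $s=k$, so let $s<k$.

**Convexity and approximation.** Lemma 1 gives $|p(t)|\le\zeta$ for integers $1\le t\le k-2$. Also,

$$\frac{\Lambda^2}{\Lambda_{k-2,s-2}^2}=\frac{(k+s+1)(k+s)(k+s-1)(k+s-2)}{k^2(k-1)^2}\le16.$$

Hence $q(0)=1$, and for these $t$,

$$0\le q(t)\le\frac{2\zeta}{1+\zeta}\le\frac2{\Lambda_{k-2,s-2}}\le\frac8\Lambda .$$

Each $H_t$ is a maximum of linear functions, so $\Psi$ is convex. The identity $H_t(F)=\frac1k\sum_{r\le t<r'}(F_{(r)}-F_{(r')})$ gives $0\le H_t(F)\le\frac{t(k-t)}k\|F\|_\circ$. Since $\bar F+H_1(F)=\max_jF_j$ and $\sum_tt(k-t)/k\le k^2/6$, Eq. (15) follows.

**Order.** Apart from a multiple of $\bar F$, the function $\Psi$ equals $\sum_{r=1}^kw(r)F_{(r)}$, where $w(r)=\sum_{t=r}^{k-1}q(t-1)$. This is a polynomial in $r$ of degree at most $s-1$, so $w(r)=\sum_{n=1}^s\beta_n\binom{r-1}{n-1}$ for some reals $\beta_n$. Now use

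$$\sum_r\binom{r-1}{n-1}F_{(r)}=\sum_{|I|=n}\min_{i\in I}F_i .$$

Averaging over $Z$ preserves convexity and order. The losses (5) are shift-invariant and symmetric by construction.

**Population error.** We have $L_y(F)=E[\Psi(F+Z)-F_y-Z_y]\ge0$. If $F_j\ge F_y$ for some $j\ne y$, then $L_y(F)\ge E[Z_j-Z_y]_+=1/2$. Thus

$$R(W)\le2\mathcal L(W),\qquad \mathcal L(W):=\sum_y\pi_yE_{P_y}L_y(Wx).$$

Let $W^\dagger$ be the centered version of $2W^*/\gamma$, so that $\|W^\dagger\|_F^2\le4k/\gamma^2$. Its scores satisfy $m_y(F)\ge2$ and $\|F\|_\circ\le4/\gamma$. Coordinate $y$ therefore remains maximal after adding $Z$. By (15) and $\gamma\le2$,

$$L_y(F)\le\omega\Big(\frac4\gamma+2\Big)\le\frac{11k^2}{\gamma\Lambda}.$$

Eq. (6) follows from $R(W_P)\le2J_P(W^\dagger)$.

**Finite samples.** We use the stability argument of [Bousquet and Elisseeff, 2002]. We may assume $22k^2/(\gamma\Lambda)<1$, so $\omega<4/33$. The losses are $(1+\omega)$-Lipschitz in $\|\cdot\|_\circ$, because $\Psi(F)-\max_jF_j$ is sublinear and satisfies (15). Since $\|Wx\|_\circ\le\sqrt2\|W\|_F$, each loss is $G$-Lipschitz in $W$ with $G^2\le3$.

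Each training example has a weight $a$, equal to $\pi_i/n_i$ or $1/n_u$. Replacing it changes the empirical objective by a $2aG$-Lipschitz function, and so moves $\widehat W$ by at most $2aG/\lambda$.

Exchange each example with an independent copy. This shows that the expected gap between $\mathcal L(\widehat W)$ and its empirical version is at most $\sum 2a^2G^2/\lambda\le6\sigma^2/\lambda$, where the sum runs over all examples. Hence

$$E\,\mathcal L(\widehat W)\le J_P(W^\dagger)+6\sigma^2/\lambda .$$

Doubling and substituting the value of $\lambda$ gives (7), since $8\sqrt3<14$. ∎

## D Proof of Theorem 3

The upper bounds in (8) follow from (6) and Section 4.2 by letting $\lambda\to0$. Eq. (6) also gives $\mathcal E(k,k,\gamma)=0$.

For the lower bound, apply Theorem 1 with

$$\rho=\min\Big\{\frac12,\ \frac1{10400k^2\gamma\Lambda_{k,s}}\Big\}.$$

The resulting margin is at least $\min\{1/(10400k^{3/2}),\gamma\}=\gamma$, and the error is at least $\rho/k$.

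Put $h=\ln(1/\gamma)$. By (8), an order $2\le s<k$ is

$$\text{insufficient if }\ \ln\Lambda_{k,s}\le h-\ln(10400k^2),\qquad\text{sufficient if }\ \ln\Lambda_{k,s}>h+\ln(44k^3).$$

Since $\gamma\le(100k)^{-3}$, both thresholds lie in $[h/4,2h]$. By (4), order $s$ suffices when $(s+1)^2>2h(2k+1)$. It fails when $s\le k/2$ and $(s+1)^2\le kh/4$. This proves claim 1.

Under the assumptions of claim 2, both thresholds equal $(1+o(1))h$. For $s$ of order $\sqrt{kh}=o(k)$, Eq. (4) gives $\ln\Lambda_{k,s}=(1+o(1))s^2/(2k)$, which proves claim 2. Claim 3 follows from $\Lambda_{k,s}\le2^k$.

For claim 4, a termwise convex objective of order $s<k$ has $\Gamma\le k$. Theorem 1 with $\rho=1/2$ then gives error at least $1/(2k)$ at a margin of at least $1/(5200k^{5/2})\ge\gamma$. For $s=k$, the unlabeled loss in (5) is a single convex term. ∎

## References

[Berthet *et al.*, 2020] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. In *NeurIPS*, 2020.

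[Bousquet and Elisseeff, 2002] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[Buhrman *et al.*, 1999] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

[du Plessis *et al.*, 2014] M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. In *NIPS*, 2014.

[du Plessis *et al.*, 2015] M. C. du Plessis, G. Niu, and M. Sugiyama. Convex formulation for learning from positive and unlabeled data. In *ICML*, 2015.

[Glicksberg, 1952] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 3:170–174, 1952.

[Lin *et al.*, 2025] L.-C. Lin, Y. Liu, and C.-J. Lin. Sampled estimators for softmax must be biased. In *NeurIPS*, 2025.

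[Long and Servedio, 2010] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

[Long and Servedio, 2013] P. M. Long and R. A. Servedio. Consistency versus realizable H-consistency for multiclass classification. In *ICML*, 2013.

[Matoba *et al.*, 2022] K. Matoba, N. Dimitriadis, and F. Fleuret. The theoretical expressiveness of maxpooling. arXiv preprint, 2022.

[Minsky and Papert, 1969] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[Nisan and Szegedy, 1994] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[Szegő, 1975] G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.

[Weston and Watkins, 1999] J. Weston and C. Watkins. Support vector machines for multi-class pattern recognition. In *ESANN*, 1999.

[Xu *et al.*, 2017] Y. Xu, C. Xu, C. Xu, and D. Tao. Multi-positive and unlabeled learning. In *IJCAI*, 2017.

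[Zhang *et al.*, 2020] Y.-J. Zhang, P. Zhao, L. Ma, and Z.-H. Zhou. An unbiased risk estimator for learning with augmented classes. In *NeurIPS*, 2020.

[Zhang *et al.*, 2025] M. Zhang, J. Li, C. Hua, and Y. Yang. Cost-sensitive unbiased risk estimation for multi-class positive-unlabeled learning. arXiv:2510.25226, 2025.
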